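# A Staircase of Variance Bounds between Model-Based and Model-Free Weighted Likelihood Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted likelihood policy search (WLPS) updates a policy by solving an estimating equation. It has been open which estimating equation has the least variance, and how model-free and model-based estimates should be combined. We answer both questions for one update at a fixed discount factor. We assume a continuous state space, transition densities bounded above and below, a known bounded reward and a regular policy model. First, we characterize the estimating functions with geometrically decaying memory and find the best one. Its covariance $V_\infty$ can exceed the semiparametric efficiency bound $V_1$ by an arbitrarily large factor. Second, suppose that all we know of the transition density is a working model with relative error at most $n^{-a}$, where $n$ is the sample size. If $1/(2a)$ is not an integer, the exact asymptotic minimax covariance over *all* estimators is $V_k$ with $k=\lfloor 1/(2a)\rfloor$. This is the efficiency bound for an environment with $k$ steps of memory, although every environment in the class is Markov.

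## 1 Introduction

Ueno, Hayashi, Washio and Kawahara [1] formulated policy search as the maximization of a likelihood weighted by discounted future rewards, and showed that each update is asymptotically normal. They closed with two directions. One was to combine model-based and model-free WLPS with theoretical support [1, Section 5.1]. The other was to describe all estimating functions for the update and find the one of least variance [1, Section 5.2].

In this paper, we determine how far both directions can go. Semiparametric theory suggests that the answer is a single efficiency bound. We find instead a sequence of bounds $0=V_0\preceq V_1\preceq\cdots\preceq V_\infty$. When no smoothness of the transition density is assumed, the accuracy of the available model decides which one applies.

| Relative error of the model | Best asymptotic covariance |
|---|---|
| $n^{-a}$, $a>1/2$ | $V_0=0$ (use the model alone) |
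| $n^{-a}$, $1/4<a<1/2$ | $V_1$ (semiparametric bound) |
| $n^{-a}$, $\frac1{2k+2}<a<\frac1{2k}$ | $V_k$ |
| vanishing more slowly than every power of $n$ | $V_\infty$ (best model-free estimator) |

The reason is that a Markov environment can pass a hidden message through the fine structure of its state. If the model has error $\delta$, a message relayed over $k$ transitions can change the target by order $\delta^k$. The estimator must pay for memory $k$ when $\delta^k\gg n^{-1/2}$, and need not when $\delta^k\ll n^{-1/2}$.

Under Assumptions 1–3 below, we make two contributions:

1. We prove that every estimating function with geometrically decaying memory is a matrix multiple of one explicit function, plus action noise and a telescoping term. The least covariance is $V_\infty$ (Theorem 1).

2. We prove the lower bounds in the table and construct hybrid estimators that attain them (Theorem 2).

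Section 2 fixes the setting. Section 3 defines the bounds and treats estimating functions, and Section 4 treats arbitrary estimators. Section 5 discusses adaptation and open questions. The longer proofs are in the supporting material at the end.

**Related Works** The closest results are those of Kallus and Uehara [2, 3]. They derived finite-horizon efficiency bounds for values and policy gradients in Markov and in fully non-Markov environments, which are the analogues of $V_1$ and $V_\infty$. They attain the Markov bound when nuisance errors are $o(n^{-1/4})$. We determine the optimal constant when the transition model is less accurate than that, and show that the non-Markov bound can be binding for Markov environments.

Our optimal estimating function is a stationary version of trajectory-wise control variates [4, 5]. The function $w$ below is the expected eligibility trace of [6], and interpolation by a finite window appears in off-policy evaluation [7]. Amari and Kawanabe [8] showed that estimating functions need not be efficient, and [9] characterized martingale estimating functions for value estimation.

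Information bounds can be unattainable without smoothness [10, 11]. We use the structure-agnostic formulation of [12], where first-order debiasing is shown to be rate-optimal for several functionals of independent data. Random signs on small cells are a standard device in such lower bounds. The rates $n^{-1/(2k+2)}$ appear as sufficient conditions for higher-order orthogonal estimation [13], and our bias correction is in the spirit of higher-order influence functions [14]. To our knowledge, the exact minimax constant on each step is new.

## 2 Preliminary: WLPS

The state space is $\mathcal X=[0,1]^{d_x}$. The reward $r(x,u)$, the current policy $\pi=\pi_{\theta'}$ and the discount factor $\beta\in(0,1)$ are fixed and known. The transition density $p(x'|x,u)$ is unknown. Write
$$y_i=(x_i,u_i),\qquad e_i=(y_i,x_{i+1}),\qquad \mathcal F_i=\sigma(y_j:j\le i).$$
We observe $y_1,\dots,y_n$ from a given initial state. The symbol $\mathbb E_p$ denotes expectation for the stationary two-sided chain, and $\mathbb E_p^n$ denotes expectation for the sample. We use $\mu_p$ for both the invariant state density and the invariant law of $y$.

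Let $\psi_\theta=\partial_\theta\ln\pi_\theta$ for $\theta\in\mathbb R^m$. One WLPS update estimates the root $\bar\theta(p)$ of
$$F(p,\theta):=\mathbb E_p\Big[\psi_\theta(y_0)\sum_{j\ge0}\beta^jr(y_j)\Big];\tag{1}$$
see [1, Eq. (8)]. The same formula defines $F(Q,\theta)$ for any stationary process $Q$.

Let $p_0$ be a working model, with stationary expectation $\mathbb E_0$ and invariant law $\mu_0$. We assume the following for some $B>1$.

**Assumption 1.** *$B^{-1}\le p_0(x'|y)\le B$ for all $y,x'$.*

**Assumption 2.** *There is $\theta_0$ with $F(p_0,\theta_0)=0$, and $A:=\partial_\theta F(p_0,\theta_0)$ satisfies $\|A^{-1}\|\le B$.*

**Assumption 3.** *For $|\theta-\theta_0|\le1/B$, the functions $r$, $\psi_\theta$, $\partial_\theta\psi_\theta$ and $\partial_\theta^2\psi_\theta$ are bounded by $B$.*

A process is *$\delta$-close* if its actions are drawn from $\pi$ and the conditional density of $x_{i+1}$ given $\mathcal F_i$ is within a factor $1\pm\delta$ of $p_0(\cdot|y_i)$. The Markov kernels with this property form the ball
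$$\mathcal B(\delta):=\{p:\ |p(x'|y)/p_0(x'|y)-1|\le\delta\ \text{ for all }y,x'\}.$$
Throughout, $\delta\le1/2$ is sufficiently small. These kernels are then bounded below by $1/(2B)$, so they contract total variation by $\rho:=1-1/(2B)$. Constants $C$ never depend on $n$, $\delta$ or $p$.

**Lemma 1.** *(a) In a $\delta$-close process started at time 1, the law of $(y_i,\dots,y_{i+L-1})$ is within $C(L\delta+\rho^i)$ in total variation of its stationary law under $p_0$. For a stationary process the bound is $CL\delta$. For $p\in\mathcal B(\delta)$, we have $\sup_x|\mu_p(x)-\mu_0(x)|\le C\delta$.*

*(b) There is a closed ball $\mathcal N$ about $\theta_0$ with the following property. For every stationary $\delta$-close $Q$, the map $\theta\mapsto\theta-A^{-1}F(Q,\theta)$ is a $\frac12$-contraction of $\mathcal N$. Its fixed point $\bar\theta(Q)$ lies in the ball $\mathcal N_\delta$ of radius $C_0\delta$ about $\theta_0$, and*
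$$|\theta-A^{-1}F(Q,\theta)-\bar\theta(Q)|\le C\delta\,|\theta-\bar\theta(Q)|\qquad(\theta\in\mathcal N_\delta).\tag{2}$$

See Section S1 for the proof. From now on, $\bar\theta$ means this root.

## 3 Model-free limit: estimating functions

### 3.1 Overview of the variance bounds

Let $P_0$ be the transition operator of $(y_i)$ under $p_0$. For a bounded function $f(y)$, put
$$Df(y,x'):=\int f(x',u')\,\pi(\mathrm du'|x')-P_0f(y).$$
This has mean zero under $p_0(\cdot|y)$. The following bounded functions are all computed from the working model:
$$q:=\sum_{j\ge0}\beta^jP_0^jr,\qquad \xi:=\beta Dq,\qquad h:=\sum_{j\ge0}P_0^j\big(\psi_\theta q-F(p_0,\theta)\big),$$
$$\bar w(x):=\mathbb E_0\Big[\sum_{j\ge0}\beta^j\psi_\theta(y_{-j})\,\Big|\,x_1=x\Big],\qquad w(y):=\psi_\theta(y)+\beta\bar w(x),\qquad b(y,x'):=w(y)-\bar w(x').$$
Write $\xi_i=\xi(e_i)$ and $b_i=b(e_i)$. Here $\xi_i$ is a temporal difference error, and $b_i$ is its counterpart in reversed time.

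**Definition 1.** *Put $I_i^0:=0$ and, for $1\le k\le\infty$,*
$$I_i^k(\theta):=Dh(e_i)+\Big(w(y_i)+\sum_{1\le j<k}\beta^jb_{i-j}\Big)\xi_i.\tag{3}$$
*With $I^k$ evaluated at $\theta_0$, define $V_k:=A^{-1}\mathbb E_0[I_0^kI_0^{k\top}]A^{-\top}$.*

**Lemma 2.** *(a) For every stationary process $Q$ whose actions are drawn from $\pi$,*
$$F(Q,\theta)=F(p_0,\theta)+\mathbb E_Q[I_0^\infty(\theta)].\tag{4}$$
*(b) For $1\le k<\infty$, the difference $I_0^\infty-I_0^k$ is orthogonal under $p_0$ to every bounded function of $e_{1-k},\dots,e_0$. Moreover, $V_k\to V_\infty$ and*
$$V_{k+1}-V_k=\beta^{2k}A^{-1}\,\mathbb E_0[b_{-k}b_{-k}^\top\xi_0^2]\,A^{-\top}.$$

*Proof.* (a) Let $z_i=\sum_{j\ge0}\beta^j\psi_\theta(y_{i-j})$. Then
$$z_i-w(y_i)=\beta b_{i-1}+\beta\big(z_{i-1}-w(y_{i-1})\big),$$
so $I_0^\infty=Dh(e_0)+z_0\xi_0$. By stationarity,
$$\mathbb E_Q[Dh(e_0)]=\mathbb E_Q[h-P_0h]=\mathbb E_Q[\psi_\theta q]-F(p_0,\theta).$$
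Since $\beta P_0q=q-r$ and $z_0-\beta z_{-1}=\psi_\theta(y_0)$, we also have
$$\mathbb E_Q[z_0\xi_0]=\mathbb E_Q\big[z_0\big(\beta q(y_1)-q(y_0)+r(y_0)\big)\big]=F(Q,\theta)-\mathbb E_Q[\psi_\theta q].$$
Adding the two equations gives (4).

(b) We have $\mathbb E_0[w(y_i)|x_{i+1}]=\bar w(x_{i+1})$. By the Markov property, $b_i$ therefore has mean zero given $y_{i+1},y_{i+2},\dots$. Hence $b_{-j}\xi_0$ is orthogonal to all bounded functions of $e_{1-j},\dots,e_0$. The claims follow from (3). $\square$

### 3.2 Optimality among estimating functions

Both of our lower bounds come from imitating an environment with memory by Markov environments. A *score of order $k$* is a finite sum
$$J_i=\sum_{\alpha=1}^R\ \prod_{l=1}^{L_\alpha}f_{\alpha,l}(e_{i-L_\alpha+l}),\qquad L_\alpha\le k,$$
where the factors are bounded and each last factor $f_{\alpha,L_\alpha}(y,\cdot)$ has mean zero under $p_0(\cdot|y)$. Every linear combination of the coordinates of $I^k$ is such a score.

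Let $Q_t$ be the process with policy $\pi$ in which $x_{i+1}$ has conditional density
$$p_0(x_{i+1}|y_i)(1+tJ_i).$$
When it is started at time 1, products involving an index below 1 are omitted. For small $t$, this is a Markov chain of finite order with densities bounded below. It is therefore geometrically ergodic, uniformly in $t$.

**Lemma 3 (hidden messages).** *Let $J$ be a score of order $k$. There is $c>0$, depending only on $R$, $k$ and the bound on the factors, such that for $|t|\le c\delta^k$ there are random Markov kernels $p_N\in\mathcal B(\delta)$ satisfying (a) and (b) as $N\to\infty$.*

*(a) For each $n$, the law of $y_1,\dots,y_n$, averaged over $p_N$, converges in total variation to its law under $Q_t$.*

*(b) If $G$ is a uniform limit of bounded functions of finitely many coordinates, then $\mathbb E_{p_N}G\to\mathbb E_{Q_t}G$ in probability. Also, $\bar\theta(p_N)\to\bar\theta(Q_t)$ in probability.*

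*Furthermore, as $t\to0$,*
$$\bar\theta(Q_t)=\theta_0-tA^{-1}\mathbb E_0[I_0^\infty J_0]+O(t^2).\tag{5}$$

Section S2 contains the proof. By (5) and Lemma 2(b), $-A^{-1}I^k$ represents the derivative of the target along scores of order $k$, and its coordinates are themselves such scores. Thus $V_k$ is the efficiency bound for environments with $k$ steps of memory. In particular, $V_1$ is the semiparametric bound for the Markov model.

**Definition 2.** *Let $g_i(\theta)=\sum_{L\ge0}g^{(L)}(y_{i-L},\dots,y_{i+L};\theta)\in\mathbb R^m$, where $g^{(L)}$ and its first two $\theta$-derivatives are bounded by $C\gamma^L$ for some $\gamma<1$. We call $g$ an estimating function if $A_g:=\mathbb E_0[\partial_\theta g_0(\theta_0)]$ is invertible and, for some $\delta>0$,*
$$\mathbb E_p[g_0(\bar\theta(p))]=0\quad\text{for all }p\in\mathcal B(\delta).$$
*Its sandwich covariance at $p_0$ is $V(g):=A_g^{-1}\big(\sum_{i\in\mathbb Z}\mathbb E_0[g_0g_i^\top]\big)A_g^{-\top}$, evaluated at $\theta_0$.*

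The WLPS function in (1) is an example. Note that unbiasedness is required only for Markov kernels, and only in an arbitrarily small ball.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. At $\theta_0$, every estimating function satisfies, almost surely under $p_0$,*
$$g_i=A_gA^{-1}I_i^\infty+M_i+U_i-U_{i+1}.$$
*Here $M$ and $U$ are bounded and stationary, $M_i$ is $\mathcal F_i$-measurable, and $\mathbb E_0[M_i|\mathcal F_{i-1},x_i]=0$. Consequently,*
$$V(g)=V_\infty+A_g^{-1}\mathbb E_0[M_0M_0^\top]A_g^{-\top}\succeq V_\infty.$$
*Equality holds for $g_i^*(\theta):=F(p_0,\theta)+I_i^\infty(\theta)$.*

The proof is in Section S3. By (4), $g^*$ is unbiased however wrong the working model is. In this sense it is model-free.

## 4 Hybrid estimation with WLPS

We now allow arbitrary estimators, which may use $p_0$ and $\delta$. Fix $v\in\mathbb R^m$ and define the normalized worst-case risk
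$$\mathcal R_n(\hat\theta,\delta):=n\sup_{p\in\mathcal B(\delta)}\mathbb E_p^n\big[\big(v^\top(\hat\theta-\bar\theta(p))\big)^2\big].$$

To construct an estimator of order $k\ge1$, rewrite (4) as
$$F(p,\theta)=F(p_0,\theta)+\mathbb E_p[I_0^k]+\sum_{j\ge k}\beta^j\,\mathbf b(P^{j-1}\bar\xi).\tag{6}$$
Here $P$ is the transition operator under $p$, and
$$\mathbf b(f):=\mathbb E_p[b_0f(y_1)],\qquad \bar\xi(y):=\mathbb E_p[\xi_0|y_0=y].$$
Dropping the last sum in (6) would leave a bias of order $\delta^2$. Averaging it along the trajectory would raise the covariance to $V_\infty$. We instead estimate it by joining separate pieces of the trajectory with the working model.

Put
$$\kappa(y,y'):=\frac{p_0(x'|y)}{\mu_0(x')},\qquad Kf(y):=\int\kappa(y,y')f(y')\,\mu_p(\mathrm dy').$$
Because $K$ integrates against the true law $\mu_p$, it can be estimated by a sample average. For $j\ge k$, define
$$c_j:=\mathbf b\big(P^{j-k}\,[P^{k-1}-(P-K)^{k-1}]\,\bar\xi\big).\tag{7}$$
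This is a signed sum of $2^{k-1}-1$ terms of the form
$$\mathbf b(P^{j_1}KP^{j_2}\cdots KP^{j_\ell}\bar\xi),\qquad 2\le\ell\le k.$$
Each term is the expectation of
$$\Phi=b(\text{first transition of }W_1)\prod_{\alpha<\ell}\kappa(\text{last pair of }W_\alpha,\ \text{first pair of }W_{\alpha+1})\ \xi(\text{last transition of }W_\ell),$$
where $W_1,\dots,W_\ell$ are independent windows of the stationary chain. The window $W_\alpha$ has $j_\alpha+2$ pairs for $\alpha\in\{1,\ell\}$ and $j_\alpha+1$ pairs otherwise. All these lengths are at most $j$.

To estimate such a term, cut $y_2,\dots,y_n$ into $\ell$ consecutive blocks of length $\lfloor(n-1)/\ell\rfloor$. Average $\Phi$ over all choices of $W_\alpha$ in block $\alpha$. Call the resulting signed sum $\hat c_j$, and set
$$\hat F^k(\theta):=F(p_0,\theta)+\frac1{n-1}\sum_{i=1}^{n-1}I_i^k(\theta)+\sum_{k\le j\le n/(4k)}\beta^j\hat c_j.\tag{8}$$
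We take $b_i=0$ for $i<1$. The last sum vanishes for $k=1$ and is absent for $k=\infty$.

**Lemma 4.** *Fix $1\le k\le\infty$. For $n\ge2$, $\theta\in\mathcal N$, $p\in\mathcal B(\delta)$, any initial state and any unit vector $\omega$,*
$$\sqrt n\,\big\|\omega^\top(\hat F^k(\theta)-F(p,\theta))\big\|_2\le\mathbb E_0[(\omega^\top I_0^k(\theta))^2]^{1/2}+C\big(\sqrt\delta+n^{-1/2}+\sqrt n\,\delta^{k+1}\big),$$
*where $\|\cdot\|_2$ is the $L^2$ norm under $\mathbb E_p^n$ and $\delta^\infty:=0$.*

We prove this in Section S4. Newton steps turn (8) into an estimator of $\bar\theta$.

**Algorithm 1** (hybrid WLPS update of order $k$)**.**

1. *If $k=0$, return $\theta_0$. Otherwise, replace $\delta$ by $\max(\delta,n^{-1/2})$ and set $\tilde\theta=\theta_0$.*
2. *For $l=1,2,\dots$ while $2^l\le\delta n$, compute $\hat F^\infty(\tilde\theta)$ from the next $2^l$ pairs. Replace $\tilde\theta$ by the projection of $\tilde\theta-A^{-1}\hat F^\infty(\tilde\theta)$ onto $\mathcal N_\delta$.*
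3. *Compute $\hat F^k(\tilde\theta)$ from the remaining pairs, and return $\hat\theta^k=\tilde\theta-A^{-1}\hat F^k(\tilde\theta)$.*

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Let $\delta_n\to0$, and let $k\ge0$ be an integer.*

*(a) If $\sqrt n\,\delta_n^k\to\infty$, every sequence of estimators satisfies $\liminf_n\mathcal R_n(\hat\theta,\delta_n)\ge v^\top V_kv$.*

*(b) If $\sqrt n\,\delta_n^{k+1}\to0$, then $\limsup_n\mathcal R_n(\hat\theta^k,\delta_n)\le v^\top V_kv$. The same bound holds for $k=\infty$ with no rate condition.*

*In particular, if $a>0$ and $1/(2a)$ is not an integer, then*
$$\lim_{n\to\infty}\ \inf_{\hat\theta}\mathcal R_n(\hat\theta,n^{-a})=v^\top V_{\lfloor1/(2a)\rfloor}\,v.$$
*If $\delta_n\to0$ and $n^a\delta_n\to\infty$ for every $a>0$, the limit is $v^\top V_\infty v$.*

The proof is in Section S5.

**Example** Let $p_0\equiv1$. Let the reward depend only on the state, with mean $\bar r>0$ and variance $s^2>0$. Use a state-independent logistic policy on two actions, with Fisher information $\mathcal I$ at $\theta'$. Then $\theta_0=\theta'$ and $A=-\mathcal I\bar r/(1-\beta)$. At $\theta_0$ we have $Dh=0$, $w=b=\psi_{\theta_0}$ and $\xi=\beta(r(x')-\bar r)$. Therefore
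$$V_k=(1-\beta^{2k})V_\infty,\qquad V_\infty=\frac{\beta^2(1-\beta)s^2}{(1+\beta)\mathcal I\bar r^2}.$$
Every step is strict, and $V_\infty/V_1=1/(1-\beta^2)$. At the value $\beta=0.99$ used in [1], the best estimating function has about 50 times the semiparametric variance. The original WLPS function has covariance $\mathcal I^{-1}+V_\infty/\beta^2$.

## 5 Discussion

In our setting, the semiparametric bound and the best model-free covariance are the first nonzero step and the limit of one sequence. Every intermediate step is the exact minimax answer for a range of model accuracies.

### 5.1 The price of efficiency

Algorithm 1 is told how accurate the model is. One might hope for a single hybrid that attains the appropriate step automatically. The next result excludes this.

**Corollary 1.** *Suppose that Assumptions 1–3 hold, $1\le k<\infty$, and $v^\top V_{k+1}v>v^\top V_kv$. Let $\delta_n,\delta_n'\to0$ satisfy $\sqrt n\,\delta_n^k\to\infty$ and $\sqrt n\,(\delta_n')^{k+1}\to\infty$. If $\limsup_n\mathcal R_n(\hat\theta,\delta_n)\le v^\top V_kv$, then $\mathcal R_n(\hat\theta,\delta_n')\to\infty$.*

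Section S6 gives the proof. For $k=1$, it says that attaining the semiparametric bound forfeits the worst-case $1/n$ rate once the model error is much larger than $n^{-1/4}$. The estimator $\hat\theta^\infty$ keeps that rate.

### 5.2 Remaining questions

At $a=1/(2k)$, Theorem 2 places the minimax risk between $v^\top V_{k-1}v$ and $v^\top V_kv$, but does not determine it. Our lower bounds use kernels that vary on arbitrarily fine scales, so they do not apply to a fixed finite state space or under a prescribed smoothness bound. Whether smoothness classes have a similar staircase is open. Finally, we have analyzed one update, and not the accumulation of errors over many updates.

## Supporting material

### S1 Proof of Lemma 1

(a) Let $\epsilon_i$ be the total variation distance between the law of $y_i$ and $\mu_0$. Then $\epsilon_{i+1}\le\rho\epsilon_i+\delta$, so $\epsilon_i\le C(\delta+\rho^i)$. Under stationarity, $\epsilon_i\le C\delta$. Each further transition in the window adds at most $\delta$. The density bound follows from $\mu_p(x')=\int p(x'|y)\,\mu_p(\mathrm dy)$.

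(b) Apply (a) to each term of (1). Both $F(Q,\theta)-F(p_0,\theta)$ and its $\theta$-derivative are $O(\delta)$. The map therefore moves $\theta_0$ by $O(\delta)$, and its derivative has norm at most $C(\delta+|\theta-\theta_0|)$. On a small fixed ball it is a $\frac12$-contraction into that ball. Its fixed point is within $O(\delta)$ of $\theta_0$, and the derivative bound on $\mathcal N_\delta$ gives (2). $\square$

### S2 Proof of Lemma 3

After rescaling $t$, we may assume that all factors are bounded by 1. Put $\lambda=\delta/(6Rk)$ and let $|t|\le\lambda^k$.

*Step 1: a chain with hidden signs.* Add hidden signs $s_{\alpha,l}\in\{\pm1\}$, $1\le l<L_\alpha$, to the state, with the convention $s_{\alpha,0}=1$. Define
$$\tilde p(x',s'|y,s)=p_0(x'|y)\Big(1+t\sum_\alpha\lambda^{1-L_\alpha}s_{\alpha,L_\alpha-1}f_{\alpha,L_\alpha}(y,x')\Big)\prod_\alpha\prod_{l<L_\alpha}\big(1+\lambda s_{\alpha,l-1}f_{\alpha,l}(y,x')s'_{\alpha,l}\big).$$
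Averaging over uniform $s'$ removes the double product, and integrating over $x'$ then gives 1. Thus $\tilde p$ is a transition density. Since $|t|\lambda^{1-L_\alpha}\le\lambda$,
$$|\tilde p/p_0-1|\le(1+\lambda)^{Rk}-1\le\delta/3.$$

Start with uniform signs and fix the observed trajectory. The double products, taken over all times, define a probability law on the signs. Under this law, the diagonals
$$s_{\alpha,1}(i+1),\ s_{\alpha,2}(i+2),\ \dots$$
are independent Markov chains, and $s_{\alpha,l}(i+1)$ has conditional mean $\lambda f_{\alpha,l}(e_i)s_{\alpha,l-1}(i)$. Hence $s_{\alpha,L_\alpha-1}(i)$ has mean
$$\lambda^{L_\alpha-1}\prod_{l<L_\alpha}f_{\alpha,l}(e_{i-L_\alpha+l}),$$
or mean zero if its diagonal begins with an initial sign.

The remaining factor at time $i$ is affine in the ends of the diagonals that finish at time $i$. Different times use different diagonals, so the average of the product factorizes. The density of the observed transitions is therefore exactly $\prod_ip_0(x_{i+1}|y_i)(1+tJ_i)$, which is that of $Q_t$.

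*Step 2: storing the signs in the state.* Partition $\mathcal X$ into cubes of side $1/N$. Give each cube an independent uniform sign vector, and let $\sigma_N(x)$ be the vector of the cube containing $x$. Set
$$Z_N(y,s)=\int\tilde p(x',\sigma_N(x')|y,s)\,\mathrm dx',\qquad p_N(x'|y)=\frac{\tilde p(x',\sigma_N(x')|y,\sigma_N(x))}{Z_N(y,\sigma_N(x))}.$$
Since $|Z_N-1|\le\delta/3$, we have $p_N\in\mathcal B(\delta)$. For fixed $(y,s)$, the variable $Z_N$ has mean 1 and variance $O(N^{-d_x})$, so it tends to 1 in probability.

Fix a finite trajectory with distinct states. For large $N$ these states lie in distinct cubes, so their signs are independent and uniform. By bounded convergence, the average of $\prod_ip_N(x_{i+1}|y_i)$ tends to the density found in Step 1. States are distinct almost everywhere, so Scheffé's lemma gives (a).

*Step 3: stationary expectations.* Apply Step 2 to two trajectories that have independent uniform initial states and are conditionally independent given $p_N$. Their averaged joint law converges to a product law. For a bounded function $G$ of finitely many coordinates, its expectation under $p_N$ from a uniform start therefore converges in $L^2$ to its expectation under $Q_t$.

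Shift $G$ forward in time and use geometric ergodicity, which is uniform in $N$ and in the signs. This gives the claim for stationary expectations, and it extends to uniform limits. Finally, the contraction in Lemma 1(b) gives
$$|\bar\theta(p_N)-\bar\theta(Q_t)|\le2B\,|F(p_N,\bar\theta(Q_t))|\to0$$
in probability.

*Step 4: the derivative.* Let $G$ be a uniform limit of bounded functions of finitely many $e_j$, $j\le0$, with $\int G\,p_0(x_1|y_0)\,\mathrm dx_1=0$. Since $Q_t$ is $C|t|$-close, Lemma 1(a) gives
$$\mathbb E_{Q_t}G=t\,\mathbb E_{Q_t}\!\int GJ_0\,p_0(x_1|y_0)\,\mathrm dx_1=t\,\mathbb E_0[GJ_0]+o(t).\tag{9}$$
For $G=I_0^\infty$, applying Lemma 1(a) term by term bounds the error by $Ct^2\sum_j(j+k)\beta^j$. Combining this with (4), and with (2) at $\theta=\theta_0$ and radius $C|t|$, proves (5). $\square$

### S3 Proof of Theorem 1

We use Gordin's decomposition [15] at $\theta_0$, where $\mathbb E_0g_0=0$. Define conditional expectations at every trajectory by integrating out the future with $p_0$ and $\pi$. The series
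$$\Delta_0=\sum_{i\in\mathbb Z}\big(\mathbb E_0[g_i|\mathcal F_0]-\mathbb E_0[g_i|\mathcal F_{-1}]\big),\qquad U_0'=\sum_{i\ge0}\mathbb E_0[g_i|\mathcal F_{-1}]-\sum_{i<0}\big(g_i-\mathbb E_0[g_i|\mathcal F_{-1}]\big)$$
converge uniformly, by geometric ergodicity and the geometric decay of memory. Subtraction shows that $g_i=\Delta_i+U_i'-U_{i+1}'$.

Put $G_i=\mathbb E_0[\Delta_{i+1}|\mathcal F_i,x_{i+1}]$, $M_i=\Delta_i-G_{i-1}$ and $U_i=U_i'+G_{i-1}$. Then, at every trajectory,
$$g_i=G_i+M_i+U_i-U_{i+1}.$$
Here $G_i$ has mean zero over $x_{i+1}\sim p_0(\cdot|y_i)$, and $M_i$ has mean zero over $u_i\sim\pi(\cdot|x_i)$.

Let $J$ be any score of finite order. The process $Q_t$ is stationary and uses $\pi$, so (9) gives
$$\mathbb E_{Q_t}[g_0(\theta_0)]=t\,\mathbb E_0[G_0J_0]+o(t).$$
For small $t$, the kernels $p_N$ of Lemma 3 lie in the ball where $g$ is unbiased. Letting $N\to\infty$ gives $\mathbb E_{Q_t}[g_0(\bar\theta(Q_t))]=0$. Expanding about $\theta_0$ and using (5), we obtain
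$$\mathbb E_0\big[(G_0-A_gA^{-1}I_0^\infty)J_0\big]=0.$$

Finite products of bounded functions of single transitions span a dense subspace of $L^2(\sigma(e_j:j\le0))$. Subtracting the conditional mean given $\mathcal F_0$ merely centers the last factor. Thus scores are dense among the elements of this space with conditional mean zero. Each coordinate of $G_0-A_gA^{-1}I_0^\infty$ is such an element, so it vanishes almost surely.

The telescoping term does not affect the long-run covariance. That covariance is therefore
$$\mathbb E_0[\Delta_0\Delta_0^\top]=\mathbb E_0[G_0G_0^\top]+\mathbb E_0[M_0M_0^\top],$$
which gives the formula for $V(g)$.

Finally, (4) shows that $g^*$ is an estimating function with $A_{g^*}=A$. At $\theta_0$ it equals the martingale difference sequence $I^\infty$, so $V(g^*)=V_\infty$. $\square$

### S4 Proof of Lemma 4

We compare (8) with (6) in three parts.

*The main average.* Split $I_i^k$ into its conditional mean given $\mathcal F_i$ under $p$ and a martingale difference. Applying Lemma 1(a) term by term gives
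$$\sum_{i<n}\mathbb E_p^n[(\omega^\top I_i^k)^2]\le(n-1)\big(\mathbb E_0[(\omega^\top I_0^k)^2]+C\delta\big)+C.$$
This bounds the second moment of the martingale sum.

The conditional mean is a sum over $0\le j<k$ of functions of $j+1$ consecutive pairs, with the $j$th bounded by $C\delta\beta^j$. For a function $f$ of $L$ consecutive pairs, conditioning on the earlier window gives
$$\big|\mathbb E_p^n[(f_i-\mathbb E_pf)(f_{i'}-\mathbb E_pf)]\big|\le C\|f\|_\infty^2\,\rho^{(|i-i'|-L)_+}.$$
Hence the average of the conditional means differs from $\mathbb E_p[I_0^k]$ by $O(\delta/\sqrt n+1/n)$ in $L^2$. The term $1/n$ accounts for the omitted $b_i$ with $i<1$.

*The bias.* Both $\mathbf b$ and $\bar\xi$ vanish when $p=p_0$. The operator $K$ has state density $p_0(x'|y)\mu_p(x')/\mu_0(x')$. By Lemma 1(a),
$$|\mathbf b(f)|\le C\delta\|f\|_\infty,\qquad\|\bar\xi\|_\infty\le C\delta,\qquad\|(P-K)f\|_\infty\le C\delta\|f\|_\infty.\tag{10}$$
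Therefore, uniformly in $j\ge k$,
$$|\mathbf b(P^{j-1}\bar\xi)-c_j|=\big|\mathbf b\big(P^{j-k}(P-K)^{k-1}\bar\xi\big)\big|\le C\delta^{k+1}.$$
The terms with $j>n/(4k)$ contribute $O(1/n)$ in total.

*The correction.* Consider one coordinate of one term of $\hat c_j$. Let $\hat\nu_\alpha$ be the empirical law of the windows in block $\alpha$, and let $\nu_\alpha$ be their stationary law. Each block contains at least $3n/(4k)$ windows. The estimation error is
$$\sum_{\emptyset\ne S\subseteq\{1,\dots,\ell\}}\Big(\bigotimes_{\alpha\in S}(\hat\nu_\alpha-\nu_\alpha)\Big)\Phi_S,$$
where $\Phi_S$ is $\Phi$ with the windows outside $S$ integrated out.

We have $P(y,\cdot)\le4B^2\mu_p$. The joint law of the blocks is thus at most $(4B^2)^\ell$ times the law of independent stationary blocks, and it suffices to bound second moments under the latter.

Under that law, geometric ergodicity shows that the signed measure $\mathbb E[(\hat\nu_\alpha-\nu_\alpha)^{\otimes2}]$ has total variation at most $Cj/n$. By independence, the summand indexed by $S$ has second moment at most
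$$\|\Phi_S\|_\infty^2\,(Cj/n)^{|S|}.$$
If $|S|=1$, then $W_1$ or $W_\ell$ has been integrated out, because $\ell\ge2$. In that case (10) gives $\|\Phi_S\|_\infty\le C\delta$. Otherwise, $\|\Phi_S\|_\infty\le C$. It follows that
$$\|\hat c_j-c_j\|_2\le C\big(\delta\sqrt{j/n}+j/n\big).$$
Summing with weights $\beta^j$ gives $O(\delta/\sqrt n+1/n)$. The three parts together prove the lemma. $\square$

### S5 Proof of Theorem 2

(a) The case $k=0$ is trivial. For $k\ge1$, put
$$J=-v^\top A^{-1}I^k,\qquad \sigma^2=\mathbb E_0[J_0^2]=v^\top V_kv.$$
Truncating $v^\top\hat\theta$ to the interval $v^\top\mathcal N$ cannot increase the risk, so assume that this has been done. Let $T=\sqrt n\,v^\top(\hat\theta-\theta_0)$.

Fix $H>0$, and take $t=\zeta/\sqrt n$ with $|\zeta|\le H$. For large $n$ we have $|t|\le c\delta_n^k$. Average the risk over the kernels $p_N$ of Lemma 3, and let $N\to\infty$ with $n$ fixed. This gives
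$$\mathcal R_n(\hat\theta,\delta_n)\ge n\,\mathbb E_{Q_t}^n\big[\big(v^\top(\hat\theta-\bar\theta(Q_t))\big)^2\big].\tag{11}$$
By (5) and Lemma 2(b),
$$\sqrt n\,v^\top(\bar\theta(Q_t)-\theta_0)=\zeta\sigma^2+O(n^{-1/2}).$$

We finish with the van Trees argument [16]. Give $\zeta$ the squared-cosine density $\varphi$ on $[-H,H]$, which vanishes at the endpoints and has Fisher information at most $10/H^2$. The joint score is
$$S=\frac{\varphi'(\zeta)}{\varphi(\zeta)}+\frac1{\sqrt n}\sum_{i<n}\frac{J_i}{1+tJ_i}.$$
Integration by parts gives $\mathbb E[(T-\zeta\sigma^2)S]=\sigma^2$. Given $\zeta$, the summands are martingale differences under $Q_t$. Lemma 1(a) therefore gives $\mathbb E[S^2]\le10/H^2+\sigma^2+o(1)$. Hence
$$0\le\mathbb E[(T-\zeta\sigma^2-S)^2]\le\mathbb E[(T-\zeta\sigma^2)^2]-\sigma^2+10/H^2+o(1).\tag{12}$$
Together with (11), this yields $\liminf\mathcal R_n\ge\sigma^2-10/H^2$. Let $H\to\infty$.

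(b) For $k=0$, use $|\theta_0-\bar\theta(p)|\le C_0\delta_n=o(n^{-1/2})$.

For $k\ge1$, replacing $\delta_n$ by $\delta=\max(\delta_n,n^{-1/2})$ preserves the hypotheses. Let $\epsilon_l$ be the $L^2$ error after round $l$ of step 2. Apply Lemma 4 conditionally on the past. The contraction in Lemma 1(b) and the fact that $\bar\theta(p)\in\mathcal N_\delta$ give
$$\epsilon_l\le\tfrac12\epsilon_{l-1}+C2^{-l/2}.$$
Thus $\|\tilde\theta-\bar\theta(p)\|_2\le C(\delta n)^{-1/2}$, and step 2 uses at most $2\delta n=o(n)$ pairs. By (2),
$$\hat\theta^k-\bar\theta(p)=-A^{-1}\big(\hat F^k(\tilde\theta)-F(p,\tilde\theta)\big)+E_n,\qquad\|E_n\|_2\le C\sqrt{\delta/n}.$$
The function $I^k(\theta)$ is Lipschitz in $\theta$ in the supremum norm, and $|\tilde\theta-\theta_0|\le C_0\delta$. Applying Lemma 4 conditionally on step 2, in the direction of $A^{-\top}v$, proves (b).

The two final statements follow from (a), (b) and $V_k\to V_\infty$. $\square$

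### S6 Proof of Corollary 1

Keep the notation of Section S5(a), and put $Z=n^{-1/2}\sum_{i<n}J_i$. Geometric ergodicity and Lemma 1(a) give $n^{-1}\sum_{i<n}J_i^2\to\sigma^2$ in $L^2$, uniformly for $|\zeta|\le H$. Expanding the score, we obtain
$$\zeta\sigma^2+S=Z+\varphi'(\zeta)/\varphi(\zeta)+o_{L^2}(1).$$
By (11), (12) and the hypothesis on the risk, $\|T-Z\|_2\le2\sqrt{10}/H+o(1)$ under the joint law. For large $n$, there is therefore $\zeta_n\in[-H,H]$ such that $\|T-Z\|_2\le7/H$ under $Q:=Q_{\zeta_n/\sqrt n}$.

Let $J'=-v^\top A^{-1}(I^{k+1}-I^k)$. By Lemma 2(b), $J'$ is orthogonal to $J$, and
$$\tau^2:=\mathbb E_0[J_0'^2]=v^\top(V_{k+1}-V_k)v>0.$$
Fix $\zeta'>0$, and let $Q'$ be the process with density factor $1+(\zeta_nJ_i+\zeta'J_i')/\sqrt n$.

For large $n$, the likelihood ratio of $Q'$ to $Q$ on the sample has second moment at most $(1+C\zeta'^2/n)^n\le e^{C\zeta'^2}$, with $C$ independent of $H$. By the Cauchy–Schwarz inequality,
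$$\mathbb E_{Q'}^n|T-Z|\le7e^{C\zeta'^2}/H.$$
Lemma 1(a) gives $\mathbb E_{Q'}^nZ=\zeta_n\sigma^2+o(1)$, whereas (5) gives
$$\sqrt n\,v^\top(\bar\theta(Q')-\theta_0)=\zeta_n\sigma^2+\zeta'\tau^2+o(1).$$
The score of $Q'$ has order $k+1$, so (11) holds for $Q'$ with radius $\delta_n'$. Bounding the risk below by the squared bias gives
$$\liminf_n\mathcal R_n(\hat\theta,\delta_n')^{1/2}\ge\zeta'\tau^2-7e^{C\zeta'^2}/H.$$
Let $H\to\infty$ and then $\zeta'\to\infty$. $\square$
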